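# Two-stage Least Squares Is Never More Concentrated than Ordinary Least Squares in Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage least squares (TSLS) estimator is commonly said to pay for its smaller bias with a larger variance than ordinary least squares (OLS). Ginestet, Emsley and Landau proved this for the estimated variances, and built their convex least squares estimator on that inequality. We ask whether it holds for the actual sampling distributions, in finite samples and under endogeneity. For jointly Gaussian data it does. For any linear combination of the coefficients, no interval captures TSLS with higher probability than the best interval of the same length captures OLS. This holds for every sample size and any number of endogenous regressors, whether the instruments are strong, weak, irrelevant or invalid. In particular, the exact variance matrices are ordered whenever they exist. The proof represents TSLS as OLS followed by an independent random rotation of a sphere. It gives a sharper bound, attained for every interval in just-identified models, which quantifies the cost of moving away from the OLS limit. The variance ordering also holds for arbitrary fixed instruments and one regressor. It can fail for random non-Gaussian instruments, and when TSLS is replaced by a convex combination of the two estimators.

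## 1. Introduction

The choice between OLS and instrumental variables (IVs) is usually presented as a trade-off. OLS is biased but precise, and TSLS reduces the bias at a cost in precision. Is the second half of this statement a theorem? If so, how much precision must be given up to remove a given amount of bias?

Ginestet, Emsley and Landau (2015) noted that standard texts do not prove the comparison. Their Proposition 1 shows that the conventional variance *estimate* of OLS never exceeds that of TSLS. When discussing their Gaussian simulations, they read this as an ordering of the sampling variances. The two statements are different, since the conventional estimates can be far from the true variances. Nor does the Gauss–Markov theorem close the gap. Under endogeneity the instruments help to predict the OLS residual, and conditioning on them yields a lower bound for TSLS that is smaller than the variance of OLS.

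The exact distributions of both estimators have a long history, mostly with fixed instruments. Sawa (1969) and Richardson and Wu (1971) treated one endogenous regressor. Phillips (1980) obtained the general density, Kinal (1980) determined which moments exist, and Hillier, Kinal and Srivastava (1984) derived the moments. Owen (1976) proved that the bias and mean squared error (MSE) of TSLS are monotone in the sample size. Closest to our question, Kiviet and Niemczyk (2007) compared the limiting and simulated distributions of inconsistent OLS and simple IV, and Hahn and Hausman (2005) compared the two estimators to second order with valid and invalid instruments. More recent work improves on the risk of TSLS, either asymptotically (Hansen, 2017) or in the weak-instrument limit experiment (Andrews and Mikusheva, 2026). We know of no general finite-sample ordering of the dispersions of OLS and TSLS under endogeneity.

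In this paper, we prove such an ordering for jointly Gaussian data. It compares probabilities of intervals, so it remains informative when TSLS has no moments. We measure the estimators by angles, as did Anderson (1976) and Hillier (1990). The main new step is to view a TSLS coefficient as one coordinate of a point on a sphere of higher dimension, on which the entire effect of the instruments is a random rotation.

Section 2 gives this representation and the resulting inequalities. Section 3 examines other estimators and other designs, and section 4 concludes. All proofs are in the appendix.

## 2. Comparing OLS and TSLS Estimators

### 2.1 Ordinary Least Squares (OLS)

Let $Y$ be an outcome, $X$ a row vector of $k$ regressors, and $Z$ a row vector of $l$ instruments. We stack $n$ independent draws in $\mathbf y$, $\mathbf X$ and $\mathbf Z$, and assume:

- **(G1)** *Normality:* $(Y,X,Z)$ is a centered Gaussian vector.
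- **(G2)** *Nondegeneracy:* $\operatorname{Var}(Y,X)$ and $\operatorname{Var}(Z)$ are nonsingular.
- **(G3)** *Dimensions:* $1\le k\le l<n$.

Neither validity nor relevance of the instruments is assumed, and $X$ and $Z$ may share components. Both simulation models of Ginestet et al. (2015) satisfy these conditions. An intercept, or other fixed covariates entering the means linearly and included in both stages, can be partialled out by reducing $n$.

The OLS estimator and its limit are
$$
\widehat\beta_n=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf y,
\qquad
\widehat\beta=\Sigma_X^{-1}\mathbb E[X'Y],
$$
where $\Sigma_X=\operatorname{Var}(X)$. Let $s^2=\mathbb E(Y-X\widehat\beta)^2$. Fix a nonzero $c\in\mathbb R^k$, and put
$$
s_c^2=s^2\,c'\Sigma_X^{-1}c,\qquad
T_0=\frac{c'(\widehat\beta_n-\widehat\beta)}{s_c},\qquad N=n-k+1 .
$$
By standard normal theory, $\sqrt N\,T_0$ has Student's distribution with $N$ degrees of freedom. Equivalently, $\arctan T_0$ has density proportional to $\cos^{N-1}\phi$ on $(-\pi/2,\pi/2)$.

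### 2.2 Two-stage Least Squares (TSLS)

Let $\mathbf H_z$ be the projection onto the column space of $\mathbf Z$. We standardize TSLS with the same center and scale as OLS:
$$
\widetilde\beta_n=(\mathbf X'\mathbf H_z\mathbf X)^{-1}\mathbf X'\mathbf H_z\mathbf y,
\qquad
T=\frac{c'(\widetilde\beta_n-\widehat\beta)}{s_c}.
$$
The inverse exists almost surely. Indeed, $\mathbf Z'\mathbf X$ has rank $k$ when $k$ rows of the data are generic and the others are zero. Some $k\times k$ minor is therefore a nonzero polynomial on the support of the data.

We write $\nu=l-k+1$ and $m=n-l$, so that $N=\nu+m$.

### 2.3 Spherical Representation

Let $\mathbb S^\nu$ be the unit sphere in $\mathbb R^{\nu+1}$, with coordinates $\xi=(\xi_0,\dots,\xi_\nu)$ and standard basis $e_0,\dots,e_\nu$. Its stereographic coordinates are
$$
t_j=\frac{\xi_j}{1+\xi_0},\qquad j=1,\dots,\nu .
$$
For $v\in\mathbb S^\nu$, let $P_v$ be the law on the sphere with density proportional to
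$$
\Big(\frac{1+\langle\xi,v\rangle}{2}\Big)^{m/2}.
$$
These are the power spherical laws of De Cao and Aziz (2020). They are rotations of one another, so they share one normalizing constant.

The uniform law on the sphere corresponds to a density proportional to $(1+|t|^2)^{-\nu}$ on $\mathbb R^\nu$. Also, $(1+\xi_0)/2=(1+|t|^2)^{-1}$. Under $P_{e_0}$, the vector $t$ thus has density proportional to $(1+|t|^2)^{-(N+\nu)/2}$, and $t_1$ has the law of $T_0$. In this sense, OLS corresponds to $v=e_0$.

**Proposition 1.** *Under (G1–G3), there is a probability measure $M$ on $\mathbb S^\nu$ such that*
$$
\mathbb P(T\in\cdot\,)=\int P_v(t_1\in\cdot\,)\,M(dv).
$$
*Moreover, $M(\{e_0\})<1$ unless $c'\widetilde\beta_n=c'\widehat\beta_n$ almost surely.*

Hence, a TSLS coefficient can be generated by drawing the OLS point on the sphere and applying an independent random rotation. The strength and validity of the instruments affect only the law of this rotation.

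### 2.4 Concentration and Variance

A rotation can increase the probability of a particular interval. Our main result shows that it cannot beat the centered interval with the same angular length.

**Proposition 2.** *Under (G1–G3), for all real $b_1<b_2$,*
$$
\mathbb P(b_1\le T\le b_2)\;\le\;
\mathbb P\Big(|\arctan T_0|\le\frac{\arctan b_2-\arctan b_1}{2}\Big).
\tag{1}
$$
*When $l=k$, equality is attained for every $n$, $b_1$ and $b_2$ by a model with valid and relevant instruments.*

The ordering of the two estimators follows.

**Corollary 1.** *Under (G1–G3), for every $b\in\mathbb R$ and $r>0$,*
$$
\mathbb P\big(|c'\widetilde\beta_n-b|\le r\big)\;\le\;
\mathbb P\big(|c'\widehat\beta_n-c'\widehat\beta|\le r\big).
\tag{2}
$$
*The inequality is strict unless $c'\widetilde\beta_n=c'\widehat\beta_n$ almost surely. If $l\ge k+2$, both variances are finite, and in the positive semidefinite order*
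$$
\operatorname{Var}(\widetilde\beta_n)\;\succeq\;\operatorname{Var}(\widehat\beta_n)=\frac{s^2}{n-k-1}\,\Sigma_X^{-1}.
\tag{3}
$$

Inequality (3) is the sampling counterpart of Proposition 1(ii) of Ginestet et al. (2015). Inequality (2) also orders the interquartile ranges, and the mean absolute deviations of every order about the best center. It therefore applies to their single-instrument simulations, in which TSLS has no variance.

### 2.5 Bias/Variance Trade-off

An interval of fixed length subtends a smaller angle as it moves away from the origin. Inequality (1) thus becomes more restrictive as the target moves away from the OLS limit.

**Corollary 2.** *Assume (G1–G3) and $n\ge k+4$. For $b\in\mathbb R$, let $\delta=(b-c'\widehat\beta)/s_c$. Then*
$$
\mathbb E(c'\widetilde\beta_n-b)^2\;\ge\;
\left(1+\frac{\delta^2}{1+3(1+\delta^2)/(n-k-3)}\right)^{2}\operatorname{Var}(c'\widehat\beta_n).
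$$

If $b$ is the causal parameter, then $|\delta|$ is the standardized bias of OLS, and we obtain a lower bound on the MSE of TSLS that no Gaussian instrument can evade. If $b$ is the mean of $c'\widetilde\beta_n$, we obtain a lower bound on the variance in terms of the shift in the mean.

As $n\to\infty$, the factor tends to $(1+\delta^2)^2$. This is the ratio of the asymptotic variances in the models that attain equality in (1).

## 3. Extensions to Other Estimators and Designs

In this section, $k=1$ and $Y=X\beta+\varepsilon$, and the instruments are valid.

### 3.1 Convex Combinations

One might expect Corollary 1 to reflect a general optimality of OLS among equivariant estimators. It does not. Let $\delta=(\beta-\widehat\beta)/s_1$, where $s_1$ is $s_c$ with $c=1$, and let $\gamma^2>0$ be the population first-stage $R^2$.

**Proposition 3.** *Under (G1–G3), for fixed $w\in[0,1]$, the asymptotic variance of $(1-w)\widehat\beta_n+w\widetilde\beta_n$, divided by that of $\widehat\beta_n$, is*
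$$
1-2w\delta^2+w^2\Big(\frac{1+\delta^2}{\gamma^2}-1+2\delta^2\Big).
$$
*If $\delta\neq0$, this is below one for small $w>0$. At the attainable value $\gamma^2=1/(1+\delta^2)$, its minimum is $4/(4+\delta^2)$.*

Under endogeneity, a small step from OLS towards TSLS therefore reduces both the asymptotic bias and the asymptotic variance. The ordering of the two endpoints does not extend along the segment used by Ginestet et al. (2015).

### 3.2 Non-Gaussian Instruments

Gaussian errors alone do not suffice when the instruments are random. Let $X=\gamma Z+D$ and $Y=\delta X+\varepsilon$, where $(D,\varepsilon)$ is Gaussian and independent of $Z$. Suppose that $Z$ is standardized with fourth cumulant $\kappa_4$, and that $X$ and $Y$ are uncorrelated with unit variances. The asymptotic variances of OLS and TSLS are then
$$
\operatorname{Var}(XY)=1+\delta^2\gamma^4\kappa_4
\qquad\text{and}\qquad
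\operatorname{Var}(Z\varepsilon)/\gamma^2=(1+\delta^2)/\gamma^2 .
$$
The values $\delta=1$ and $\gamma^2=0.4$ arise from $\operatorname{Var}D=0.6$, $\operatorname{Var}\varepsilon=2$ and $\operatorname{Cov}(D,\varepsilon)=-1$. For these values, the ordering is reversed when $\kappa_4>25$. A standardized binary instrument with frequency $0.03$ is an example.

### 3.3 Fixed Instruments

Conditioning on the instruments changes the variance of inconsistent OLS (Kiviet, 2013). With one regressor, it also restores the ordering for every design.

**Proposition 4.** *Let $\mathbf Z$ be any fixed matrix of rank $l$, with $3\le l<n$. Let $\mathbf x=\mathbf Z\Gamma+\mathbf d$ and $\mathbf y=\mathbf x\beta+\boldsymbol\varepsilon$, where the pairs $(d_i,\varepsilon_i)$ are independent centered Gaussian vectors with a common nonsingular covariance matrix. Then*
$$
\operatorname{Var}(\widetilde\beta_n)=V(l)>V(n)=\operatorname{Var}(\widehat\beta_n),
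$$
*where $V$ is a completely monotone function on $(2,\infty)$ that depends only on $|\mathbf Z\Gamma|^2$ and that covariance matrix.*

In particular, each additional irrelevant instrument strictly lowers the exact variance of TSLS.

## 4. Conclusions

For Gaussian data, the loss of precision from using TSLS is an exact finite-sample fact, and it requires no assumption on the quality of the instruments. It holds for interval probabilities as well as for variances, and the guaranteed loss grows with the distance from the OLS limit. The ordering is nonetheless specific to TSLS, since a convex combination can be less variable than both of its constituents.

Two questions remain open here. We have not shown that (2) extends from intervals for linear combinations to arbitrary symmetric convex sets in $\mathbb R^k$. We have also not extended Proposition 4 to several endogenous regressors.

## Appendix A. Proofs of Propositions

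The proof of Proposition 1 uses the following lemma. It rests on the skew-product description of Brownian motion, and is closely related to the mixture representation of Hartman and Watson (1974).

**Lemma 1.** *Let $\lambda,\sigma\ge0$, not both zero, and let $h\sim N(0,I_\nu)$. There is a random pair $(A,O)$, with $A>0$ and $O$ orthogonal, such that for every $t\in\mathbb R^\nu$,*
$$
AOt\overset d=\lambda t+\sigma|t|h .
$$

*Proof.* By homogeneity, we may assume $|t|=1$. If $\nu=1$, take $AO=\lambda+\sigma h$. If $\lambda=0$, take $A=\sigma|h|$ and an independent Haar matrix $O$.

Now let $\nu\ge2$ and $\lambda>0$. The skew-product theorem (Itô and McKean, 1965, section 7.15) states that Brownian motion in $\mathbb R^\nu$ started at $\lambda t$ has the law of $R_u\,\Theta(H_u)$. Here $R$ is a $\nu$-dimensional Bessel process started at $\lambda$, the clock is $H_u=\int_0^uR_z^{-2}dz$, and $\Theta$ is an independent spherical Brownian motion started at $t$.

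The spherical Laplacian is $\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$. Hence, $\Theta(u)$ can be realized as $O_ut$, where $(O_u)$ is a Brownian motion on $SO(\nu)$ started at the identity, whose law does not depend on $t$. Take $A=R_{\sigma^2}$ and $O=O_{H_{\sigma^2}}$. ∎

**Proof of Proposition 1.**

*Step 1: reduction to one regressor.* Replace $Y$ by $(Y-X\widehat\beta)/s$, and transform $X$ linearly. By equivariance, we may assume that $Y,X_1,\dots,X_k$ are independent standard normal variables, and that $T$ and $T_0$ are the first coordinates of TSLS and OLS.

Suppose that $k>1$, and write $\mathbf X=(\mathbf x,\mathbf W)$. Partitioned regression gives
$$
T=\frac{\mathbf x'\mathbf P\mathbf y}{\mathbf x'\mathbf P\mathbf x},
$$
where $\mathbf P$ projects onto $\operatorname{col}(\mathbf Z)\cap\operatorname{col}(\mathbf W)^\perp$.

Let $Z^\circ$ be the population residual of $Z$ on $(X_2,\dots,X_k)$. Then $(\mathbf y,\mathbf x,\mathbf Z^\circ)$ is independent of $\mathbf W$. Let $\mathbf U$ be an $n\times N$ orthonormal basis of $\operatorname{col}(\mathbf W)^\perp$, chosen as a function of $\mathbf W$. Given $\mathbf W$, the matrix
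$$
\mathbf U'(\mathbf y,\mathbf x,\mathbf Z)=\mathbf U'(\mathbf y,\mathbf x,\mathbf Z^\circ)
$$
has $N$ independent rows distributed as $(Y,X_1,Z^\circ)$, and it is independent of $\mathbf W'\mathbf Z$.

The matrix $\mathbf W'\mathbf Z$ has rank $k-1$. Let $\mathbf K$ be an $l\times\nu$ basis of its kernel, chosen as a function of $\mathbf W'\mathbf Z$. The range of $\mathbf P$ is spanned by $\mathbf Z\mathbf K=\mathbf U\mathbf U'\mathbf Z\mathbf K$, which has rank $\nu$.

Conditionally on $(\mathbf W,\mathbf W'\mathbf Z)$, therefore, $T$ and $T_0$ are the TSLS and OLS estimators in a model with one regressor, $N$ observations, and $\nu$ nonsingular Gaussian instruments $Z^\circ\mathbf K$. These instruments need not be valid.

It now suffices to prove the following for such a model: either $T=T_0$ almost surely, or the representation holds with $M(\{e_0\})=0$. Averaging over the conditioning variables then gives both claims.

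*Step 2: change of sample size.* In the reduced model, $X$ and $Y$ are independent standard normal variables. Write $Z=X\alpha'+\bar Z$, with $(Y,\bar Z)$ independent of $X$.

If $\operatorname{Var}(\bar Z)$ is singular, then some linear combination of the instruments is a nonzero multiple of $X$, and $T=T_0$. Otherwise, a linear transformation of the instruments gives
$$
\operatorname{Var}(\bar Z)=I_\nu,\qquad \operatorname{Cov}(\bar Z,Y)=(\rho,0,\dots,0),\qquad 0\le\rho\le1 .
$$
Put $\bar\rho=\sqrt{1-\rho^2}$.

The statistic $T$ is a function of $(\mathbf Z'\mathbf Z,\mathbf Z'\mathbf x,\mathbf Z'\mathbf y)$. The conditional law of the last two entries given the first does not depend on the sample size. The Wishart densities of $\mathbf Z'\mathbf Z$ with $N$ and $\nu$ degrees of freedom have ratio proportional to $\det(\mathbf Z'\mathbf Z)^{m/2}$. Finally, with $\nu$ observations, $\mathbf Z$ is square and $\mathbf H_z$ is the identity. For bounded measurable $f$, we obtain
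$$
\mathbb Ef(T)\;\propto\;\mathbb E_\nu\Big[f\Big(\frac{\mathbf x'\mathbf y}{\mathbf x'\mathbf x}\Big)\,|\det\mathbf Z|^m\Big],
$$
where $\mathbb E_\nu$ refers to a sample of size $\nu$, and the constant does not depend on $f$.

Rotate these $\nu$ observations so that $\mathbf x=(R,0,\dots,0)'$, where $R^2\sim\chi^2_\nu$. The argument of $f$ becomes $y_1/R$. The first row of $\mathbf Z$ becomes $(R\alpha+\zeta)'$, with
$$
(y_1,\zeta)\overset d=(g_1,\;\rho g+\bar\rho h),
$$
where $g,h\sim N(0,I_\nu)$ and $R$ are independent. The other rows of $\mathbf Z$ are standard normal and independent of $(R,y_1,\zeta)$. By rotational invariance, integrating them out gives
$$
\mathbb Ef(T)\;\propto\;\mathbb E\big[f(g_1/R)\,|R\alpha+\rho g+\bar\rho h|^m\big].
$$

Let $t=g/R$ and $\chi=(R^2+|g|^2)^{1/2}$. These are independent, and $t$ has density proportional to $(1+|t|^2)^{-\nu}$. Since $R=\chi/\sqrt{1+|t|^2}$, the law of $T$ is the first marginal of the density proportional to
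$$
(1+|t|^2)^{-\nu-m/2}\,Q(t),
\qquad
Q(t)=\mathbb E\Big|\chi\alpha+\rho\chi t+\bar\rho\sqrt{1+|t|^2}\,h\Big|^m .
\tag{4}
$$

*Step 3: the mixture.* For each $t$, we have $\sqrt{1+|t|^2}\,h\overset d=h'+|t|h''$, with $h'$ and $h''$ independent standard normal vectors. Apply Lemma 1 conditionally on $\chi$, with $\lambda=\rho\chi$ and $\sigma=\bar\rho$. With $\eta=\chi\alpha+\bar\rho h'$ and $p=-O'\eta/A$, we obtain
$$
Q(t)=\mathbb E|AOt+\eta|^m=\mathbb E\big[A^m|t-p|^m\big].
$$
The joint law of $(A,p)$ does not depend on $t$.

Let $\xi(t)$ be the point of the sphere with stereographic coordinates $t$, and let $v=-\xi(p)$. Since $p$ is finite, $v\ne e_0$. The chordal distance formula gives
$$
\frac{1+\langle\xi(t),v\rangle}{2}=\frac{|\xi(t)-\xi(p)|^2}{4}=\frac{|t-p|^2}{(1+|t|^2)(1+|p|^2)} .
$$
The density in (4) therefore equals
$$
(1+|t|^2)^{-\nu}\;\mathbb E\bigg[(A^2+|\eta|^2)^{m/2}\Big(\frac{1+\langle\xi(t),v\rangle}{2}\Big)^{m/2}\bigg].
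$$
This is a mixture of the laws $P_v$. The measure $M$ is the law of $v$ reweighted by $(A^2+|\eta|^2)^{m/2}$, which has finite mean. ∎

The next lemma is the geometric part of the argument.

**Lemma 2.** *Let $-\pi/2<\phi_1<\phi_2<\pi/2$, and let $\omega=(\phi_2-\phi_1)/2$. For every $v\in\mathbb S^\nu$,*
$$
P_v(\phi_1\le\arctan t_1\le\phi_2)\le P_{e_0}(|\arctan t_1|\le\omega).
$$
*If $\phi_1=-\phi_2$, equality holds only for $v=e_0$.*

*Proof.* Let $u(\theta)=e_0\cos\theta+e_1\sin\theta$ parametrize a great circle.

Suppose first that $\nu=1$ and $v=u(2a)$. The angle $\phi=\arctan t_1$ has density proportional to $|\cos(\phi-a)|^m$ on $\mathbb R/\pi\mathbb Z$. The unique most probable arc of a given length is centered at $a$, which proves the lemma. From now on, let $\nu\ge2$.

*Step 1: reduction to the great circle.* The set $C(\phi)=\{t_1\le\tan\phi\}$ is a spherical cap with center $u(\phi-\pi/2)$ and angular radius $\phi+\pi/2$.

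The $P_v$-probability of a proper cap of given radius is a strictly decreasing function of the distance from its center to $v$. To see this, take two such caps, with the first center closer to $v$. The reflection exchanging the centers maps the part of the second cap outside the first onto the part of the first outside the second. On that set, it strictly increases $\langle\xi,v\rangle$.

The event in the lemma is, up to a null set, $C(\phi_2)\setminus C(\phi_1)$. Its probability thus increases when $v$ moves closer to both $u(\phi_2-\pi/2)$ and $u(\phi_1+\pi/2)$. These two points are at distance $\pi-2\omega\in(0,\pi)$.

If $v$ is off the great circle, the sum of its distances to them exceeds $\pi-2\omega$. Some point of the shorter arc joining them is then at least as close to both, and strictly closer to one. We may therefore restrict attention to $v=u(2a)$.

*Step 2: derivatives.* Put $F(a,\phi)=P_{u(2a)}(C(\phi))$. The boundary of $C(\phi)$ is a $(\nu-1)$-sphere of Euclidean radius $\cos\phi$, on which $u(-\pi)$ and $u(2\phi)$ are antipodal. A uniform point $\xi$ of this boundary projects onto the plane of $e_0$ and $e_1$ as
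$$
B\,u(2\phi)+(1-B)\,u(-\pi),\qquad B\sim\operatorname{Beta}\Big(\frac{\nu-1}2,\frac{\nu-1}2\Big).
$$
At this point, the unnormalized density of $P_{u(2a)}$ is
$$
G(a,\phi)=\big(B\cos^2(\phi-a)+(1-B)\sin^2a\big)^{m/2}.
$$

Moving the center of the cap along the great circle at unit speed gives the boundary outward normal velocity $2B-1$. Increasing the radius at unit speed gives velocity $1$. Increasing $\phi$ does both, while increasing $a$ is equivalent to moving the center at speed $-2$. Hence, for a constant $\kappa>0$,
$$
\partial_\phi F=\kappa\cos^{\nu-1}\!\phi\;\mathbb E[BG],
\qquad
\partial_aF=-\kappa\cos^{\nu-1}\!\phi\;\mathbb E[(2B-1)G].
\tag{5}
$$
In particular, $\partial_\phi F$ is positive for $|\phi|<\pi/2$ and vanishes at $\pm\pi/2$.

*Step 3: critical points.* Fix $\omega$, and maximize the continuous function
$$
\Psi(a,\psi)=F(a,\psi+\omega)-F(a,\psi-\omega)
$$
over $a\in\mathbb R/\pi\mathbb Z$ and $|\psi|\le\pi/2-\omega$. By the last sentence of Step 2, no maximizer lies on the boundary.

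At a maximizer, write $\phi_\pm=\psi\pm\omega$ and $G_\pm=G(a,\phi_\pm)$. Both partial derivatives of $\Psi$ vanish, so (5) gives
$$
\cos^{\nu-1}\!\phi_+\,\mathbb E[BG_+]=\cos^{\nu-1}\!\phi_-\,\mathbb E[BG_-],
\qquad
\cos^{\nu-1}\!\phi_+\,\mathbb E[G_+]=\cos^{\nu-1}\!\phi_-\,\mathbb E[G_-].
\tag{6}
$$

Suppose that $\sin a\ne0$. The ratio $\mathbb E[BG]/\mathbb E[G]$ is then a strictly increasing function of $z=\cos^2(\phi-a)/\sin^2a$. This is because $(Bz'+1-B)/(Bz+1-B)$ is strictly increasing in $B$ whenever $z'>z\ge0$.

Dividing the two equations in (6) therefore gives $\cos^2(\phi_+-a)=\cos^2(\phi_--a)$. It follows that $G_+=G_-$, and then (6) gives $\cos\phi_+=\cos\phi_-$, so that $\psi=0$. Consequently,
$$
0=\cos^2(\omega-a)-\cos^2(\omega+a)=\sin2\omega\,\sin2a,
$$
which forces $a=\pi/2$.

By (5), however,
$$
\frac{\partial_\phi F(\pi/2,\phi)}{\partial_\phi F(0,\phi)}
\;\propto\;\mathbb E\big[B(\sec^2\phi-B)^{m/2}\big],
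$$
and this is strictly increasing in $|\phi|$. The numerator and denominator are both probability densities. Hence, $\Psi(\pi/2,0)<\Psi(0,0)$, which contradicts maximality.

Every maximizer thus has $a=0$. The density $\partial_\phi F(0,\phi)$ is proportional to $\cos^{N-1}\phi$, so $\psi=0$ as well. The maximizer is unique, and both claims follow. ∎

**Proof of Proposition 2.** Integrating Lemma 2 against the measure $M$ of Proposition 1 gives (1).

For attainment, let $a=(\arctan b_1+\arctan b_2)/2$. In the standardized coordinates used above, take
$$
Z=(X_1\cos a+Y\sin a,\;X_2,\dots,X_k).
$$
These instruments are relevant, and they are valid for the equation $Y=X_1\tan a+\varepsilon$.

The variables $Z_1$ and $Y\cos a-X_1\sin a$ are independent and standard normal. Let $T'$ be the coefficient of $Z_1$ in the OLS regression of the second variable on $Z$. Then $T'\overset d=T_0$, and
$$
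T=\frac{\sin a+T'\cos a}{\cos a-T'\sin a}=\tan(a+\arctan T').
$$
This gives equality in (1). ∎

**Proof of Corollary 1.** For $\delta\in\mathbb R$ and $r>0$, define $\tau>0$ by
$$
2\arctan\tau=\arctan(\delta+r)-\arctan(\delta-r).
$$
Taking cotangents gives
$$
\frac1\tau-\tau=\frac{1+\delta^2}{r}-r,
\qquad\text{equivalently,}\qquad
(r-\tau)(1+r\tau)=\delta^2\tau .
\tag{7}
$$
Thus, $\tau\le r$, and Proposition 2 yields
$$
\mathbb P(|T-\delta|\le r)\le\mathbb P(|T_0|\le\tau)\le\mathbb P(|T_0|\le r).
\tag{8}
$$
After rescaling, this is (2).

If $\delta\ne0$, the second inequality in (8) is strict. If $\delta=0$, the first is strict unless $M(\{e_0\})=1$, by Lemma 2. Proposition 1 then gives the claim about equality.

The laws $P_v$ have uniformly bounded densities with respect to the uniform law. Under the uniform law, $\sqrt\nu\,t_1$ is Student with $\nu$ degrees of freedom. Hence, $T$ has finite variance when $\nu\ge3$. Taking $\delta=\mathbb ET$ in (8) gives
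$$
\operatorname{Var}(T)\ge\mathbb ET_0^2=\frac1{N-2}.
$$
Since $c$ is arbitrary, (3) follows. ∎

**Proof of Corollary 2.** Equation (7) defines an increasing bijection $r=r(\tau)$ of $(0,\infty)$. By (8), $|T-\delta|$ is stochastically at least as large as $r(|T_0|)$.

From (7), we have $r\le(1+\delta^2)\tau$. Substituting this back into (7) gives
$$
r(\tau)^2\ge\tau^2\,\varphi(\tau^2),
\qquad
\varphi(z)=\Big(1+\frac{\delta^2}{1+(1+\delta^2)z}\Big)^2 .
$$
The function $\varphi$ is convex on $[0,\infty)$. Jensen's inequality, under the law of $T_0$ reweighted by $T_0^2$, yields
$$
\mathbb E(T-\delta)^2\ge\mathbb ET_0^2\;\varphi\Big(\frac{\mathbb ET_0^4}{\mathbb ET_0^2}\Big).
$$
Finally, $\mathbb ET_0^4/\mathbb ET_0^2=3/(N-4)$, and $N-4=n-k-3$. ∎

**Proof of Proposition 3.** Standardize so that $X$ and $Y$ are independent standard normal variables, and $\varepsilon=Y-\delta X$. Let $\widehat X=\mathbb E[X\mid Z]$. Then $\mathbb E[X\widehat X]=\gamma^2$, and validity gives $\mathbb E[Y\widehat X]=\delta\gamma^2$.

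The influence functions of OLS and TSLS are $XY$ and $\widehat X\varepsilon/\gamma^2$. Their variances are $1$ and $(1+\delta^2)/\gamma^2$. By the Gaussian fourth-moment formula, their covariance is
$$
\frac{\mathbb E[X\widehat X]\,\mathbb E[Y\varepsilon]+\mathbb E[X\varepsilon]\,\mathbb E[Y\widehat X]}{\gamma^2}=1-\delta^2 .
$$
This gives the stated quadratic. The instrument $Z=X+\delta Y$ is valid and has $\gamma^2=1/(1+\delta^2)$. For $\delta\neq0$, the minimum is then attained at $w=1/(4+\delta^2)$, and equals $4/(4+\delta^2)$. ∎

**Proof of Proposition 4.** Rescale so that $\operatorname{Var}(d_i)=1$. Write $\varepsilon_i=\theta d_i+\sigma e_i$, with $\sigma>0$ and $e_i$ an independent standard normal variable. Let $\lambda=|\mathbf Z\Gamma|^2/2$.

With $j=l$ for TSLS and $j=n$ for OLS, the estimation error is distributed as
$$
\theta(1-S)+\sigma\frac{\zeta'e}{|\zeta|^2},
\qquad
S=\frac{\mu'\zeta}{|\zeta|^2},
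$$
where $\zeta\sim N(\mu,I_j)$ and $e\sim N(0,I_j)$ are independent, and $|\mu|^2=2\lambda$. Its variance is
$$
V(j)=\theta^2\operatorname{Var}(S)+\sigma^2\,\mathbb E|\zeta|^{-2}.
$$

Use $|\zeta|^{-2}=\int_0^\infty e^{-z|\zeta|^2}dz$ and $|\zeta|^{-4}=\int_0^\infty ze^{-z|\zeta|^2}dz$, and substitute $1+2z=e^u$. With $L(u)=\exp\{-ju/2-\lambda(1-e^{-u})\}$, Gaussian integration gives
$$
\mathbb E|\zeta|^{-2}=\frac12\int_0^\infty e^uL(u)\,du,
\qquad
\mathbb ES=\lambda\int_0^\infty L(u)\,du,
$$
$$
\mathbb ES^2=\lambda\int_0^\infty\Big(\frac{e^u-1}{2}+\lambda(1-e^{-u})\Big)L(u)\,du .
$$
For $0<z<u$, put $q(z)=(1-e^{-z})(1-e^{-(u-z)})$. Then $L(z)L(u-z)=L(u)e^{-\lambda q(z)}$. Writing $(\mathbb ES)^2$ as a convolution, we obtain
$$
V(j)=\int_0^\infty L(u)\Big(\frac{\sigma^2}{2}e^u+\theta^2\lambda\,\Delta(u)\Big)du,
\tag{9}
$$
where
$$
\Delta(u)=\frac{e^u-1}{2}+\lambda(1-e^{-u})-\int_0^u\lambda e^{-\lambda q(z)}dz .
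$$

It remains to show that $\Delta(u)>0$. For $q>0$ and every real $\vartheta$,
$$
\lambda e^{-\lambda q}\le\frac{\lambda}{1+\lambda q}\le\lambda\vartheta^2+\frac{(1-\vartheta)^2}{q}.
$$
Let $w=u/2$, and apply this with $\vartheta=e^{-z}$ for $0<z\le w$. By the symmetry of $q$ about $w$,
$$
\begin{aligned}
\int_0^u\lambda e^{-\lambda q(z)}dz
&\le\lambda(1-e^{-u})+2\int_0^w\frac{1-e^{-z}}{1-e^{-(u-z)}}\,dz\\
&\le\lambda(1-e^{-u})+\frac{w^2}{1-e^{-w}} .
\end{aligned}
$$
Since $1-e^{-w}\ge w/(1+w)$, the last term is at most $w+w^2$, which is less than $(e^{2w}-1)/2$. Hence, $\Delta(u)>0$.

Equation (9) thus expresses $V$ as the Laplace transform, at $j/2$, of a positive function that does not depend on $j$. It converges for $j>2$. Therefore, $V$ is completely monotone and strictly decreasing. ∎
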